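# Uncertainty Regions Sized by the Number of Decision Variables: Finite-Sample Feasibility in Convex Optimization with Uncertain Probabilities

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study convex problems with $n$ variables and $l$ expected value constraints, where the probabilities of $m$ scenarios are known only through $N$ independent observations. The usual ϕ-divergence region has radius of order $m/N$ and an asymptotic guarantee. We show that feasibility with probability $1-\alpha$ can be guaranteed at every sample size, at a price that does not depend on $m$. The domain must be compact and convex and the functions continuous and convex, but no Lipschitz constant or diameter enters. For affine constraints, a Burg or Hellinger radius of order $(n+\log(l/\alpha))/N$ makes every robust solution feasible. For convex constraints this is false: with three variables and $N\ge m-2$, the robust optimum can be infeasible unless the radius is of order $m/N$. For one convex constraint, a single log-concave random draw restores feasibility and matches the Hellinger robust value at a radius of order $(n+\log(1/\alpha))/N$. For large $N$, both orders are optimal among all data-driven rules in the worst case. For many convex constraints, one convex program comes within a logarithmic factor of the optimal order.

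*Key words:* robust optimization; ϕ-divergence; finite-sample guarantees; empirical likelihood; scenario approach

## 1. Introduction

Robust optimization protects a constraint by imposing it for all parameter values in an uncertainty region (Ben-Tal et al. 2009). When the parameter is the probability vector of $m$ scenarios, Ben-Tal et al. (2013) proposed a ϕ-divergence ball around the frequencies observed in $N$ draws. They asked that the region be built from the data, carry a statistical guarantee, and give a tractable robust counterpart problem (RCP). Their guarantee comes from the radius $\phi''(1)\chi^2_{m-1,1-\alpha}/(2N)$.

This guarantee is asymptotic, and the radius grows linearly with $m$ unless a parametric model is assumed. The reason is that the ball is required to cover the whole probability vector. A decision maker needs less, namely a feasible decision with a good objective value. For chance constraints, the amount of data needed is governed by the number $n$ of variables alone, for every convex problem (Calafiore and Campi 2005). The main contribution of this paper is a theory of the same kind for expected value constraints:

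- For $l$ affine constraints, the Burg or Hellinger radius $(2(n+1)\log 5+4\log(l/\alpha))/N$ makes all robust solutions feasible with probability $1-\alpha$, for every $m$ and $N$.
- For convex constraints, the optimal solution of the RCP has no such property, even with three variables.
- Modified rules do have it, for every convex problem on a compact domain. For one constraint, one RCP and one random draw achieve the optimal order. For many constraints, one convex program loses a logarithmic factor.
- In the worst case, no rule improves on the order $(n+\log(l/\alpha))/N$ for large $N$.

Table 1 summarizes the positive results. The statement that a rule *attains* a radius is made precise in Definition 1. It means that the rule is feasible, and at least as good as the Hellinger RCP of that radius centered at the true probabilities.

**Table 1. Attained Radii, up to Absolute Constants**

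| Constraints | $N\times$ radius | Computation | Result |
|---|---|---|---|
| $l$ affine | $n+\log(l/\alpha)$ | One RCP | Corollary 1 |
| One convex | $n+\log(1/\alpha)$ | One RCP, one log-concave draw | Theorem 3 |
| $l$ convex | $n\log(2nl/\alpha)$ | One convex program | Theorem 4(i) |
| $l$ convex | $(n+\log(1/\alpha))\log(2l)$ | Combinatorial | Theorem 4(ii) |

We next compare with earlier work. That the radius need not grow with $m$ as $N\to\infty$ is known from empirical likelihood (Owen 1990), and was developed for robust optimization by Lam (2019) and Duchi et al. (2021). Finite-sample bounds for the whole vector grow with $m$ (Agrawal 2020, Van Parys et al. 2021). For $d$ linear statistics, the mixture argument in Agrawal et al. (2021) gives a finite-sample radius of order $d\log N/N$. Theorem 1 removes the logarithm.

For nonlinear costs, finite-sample guarantees have relied on Lipschitz constants, covering numbers, or Rademacher complexities (Wang and Ahmed 2008, Duchi and Namkoong 2019, Carmon et al. 2024). Candidate solutions can also be validated on held-out data (Lam and Qian 2019), in which case the quality of the answer depends on the candidates. To our knowledge, no earlier result gives exact feasibility together with an objective guarantee in terms of $n$, $l$, $\alpha$, and $N$ only.

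Several of our tools come from elsewhere. Removing a logarithm by localizing Lebesgue measure on a convex set is an idea of Catoni (2007) and Audibert and Catoni (2010). The counterexample hides losses at extreme points, as in Feldman (2016). Theorem 4 applies the arguments of Calafiore and Campi (2005) and Campi and Garatti (2011) to blocks of observations, in the spirit of the median of means (Nemirovski and Yudin 1983). The lower bounds use standard testing arguments (Tsybakov 2009).

Section 2 introduces the model and two lemmas. Affine constraints are treated in §3, and the counterexample is given in §4. One convex constraint is the subject of §5, and many convex constraints of §6. Section 7 contains the lower bounds, and §8 lists open questions.

## 2. Introduction to the Model

### 2.1. Problem and Benchmark

Let $\Delta$ be the probability simplex in $\mathbb R^m$, and let $p^0\in\Delta$ be unknown. We consider

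$$\min\Big\{c(x)\ \Big|\ x\in X,\ \sum_i p^0_if_j(x,i)\le 0,\ j=1,\dots,l\Big\}.\tag{1}$$

Here $X\subset\mathbb R^n$ is nonempty, compact, and convex. The known functions $c$ and $f_j(\cdot,i)$ are continuous and convex on $X$. We write $f_j(x)$ for the vector $(f_j(x,i))_i$. The word *feasible* always refers to (1).

The data are independent scenarios $\xi_1,\dots,\xi_N$ drawn from $p^0$, with frequency vector $q$. We use the regions

$$U_b(q,\rho)=\Big\{p\in\Delta\ \Big|\ \sum_iq_i\log\frac{q_i}{p_i}\le\rho\Big\},\qquad U_h(q,\rho)=\{p\in\Delta\mid 1-A(p,q)^2\le\rho\},$$

where $A(p,q)=\sum_i\sqrt{p_iq_i}$. The first is the Burg ball. For $\rho\le1$, the second is the Hellinger ball $\sum_i(\sqrt{p_i}-\sqrt{q_i})^2\le2-2\sqrt{1-\rho}$, whose radius lies between $\rho$ and $2\rho$. By Jensen's inequality, the Burg divergence is at least $-2\log A\ge1-A^2$. Hence $U_b(q,\rho)\subset U_h(q,\rho)$.

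For a region $U$, the RCP is

$$\min\{c(x)\mid x\in X,\ p^Tf_j(x)\le0\ \ \forall p\in U,\ \forall j\}.\tag{2}$$

Ben-Tal et al. (2013) give explicit convex reformulations of (2) for both regions. Let $v(q,\rho)$ be the optimal value of (2) for $U=U_h(q,\rho)$, with $v=\infty$ if no point satisfies the constraints.

A *rule* maps the data, and possibly independent random numbers, to a point of $X$ or to no answer.

**Definition 1.** A rule *attains radius $\rho$ at level $\alpha$* if, for every $p^0$, both of the following hold with probability at least $1-\alpha$:

(a) any returned point is feasible;

(b) if $v(p^0,\rho)<\infty$, a point $\hat x$ is returned, and $c(\hat x)\le v(p^0,\rho)$.

Proposition 1 in §7 explains why the Hellinger RCP is the natural benchmark. When a rule splits the sample into equal parts, we assume that the number of parts divides $N$.

### 2.2. Two Lemmas

Let $\psi(s)=1-1/s$ for $s>0$, and $\psi(0)=-\infty$. Terms with zero probability are omitted from sums. The first lemma is a form of Hellinger duality.

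**Lemma 1.** *Let $y\in\mathbb R^m$, $q\in\Delta$, and $\rho>0$.*

*(i) Suppose that $\lambda\ge0$, that $s_i=1-\lambda y_i>0$ for all $i$, and that $\sum_iq_i\psi(s_i)\ge\rho$. Then $p^Ty\le0$ for all $p\in U_h(q,\rho)$.*

*(ii) Suppose that $p^Ty\le0$ for all $p\in U_h(q,\rho)$, and that $\max_iy_i>0$. Then there is a $\lambda\ge0$ with $s_i=1-\lambda y_i\ge0$ for all $i$ and $\sum_iq_i\psi(s_i)\ge\rho$.*

**Proof of Lemma 1.** (i) Since $\rho>0$, we have $\lambda>0$. If $p^Ty>0$, then $p^Ts<1$, and the Cauchy–Schwarz inequality gives
$$A(p,q)^2\le(p^Ts)\sum_iq_i/s_i<1-\rho .$$

(ii) Let $y_k=\max_iy_i$. Let $\lambda$ maximize $\sum_iq_i\psi(1-\lambda y_i)$ over $[0,1/y_k]$, with maximal value $\gamma$. We construct $p\in\Delta$ with $p^Ty\ge0$ and $1-A(p,q)^2=\gamma$.

If $\lambda=0$, then $q^Ty\ge0$ and we take $p=q$. Otherwise, optimality gives
$$\sum_iq_iy_i/s_i^2+\mu y_k=0$$
for some $\mu\ge0$, where $\mu>0$ only if $s_k=q_k=0$. Put $p_i=(q_i/s_i^2+\mu 1_{\{i=k\}})/(1-\gamma)$. Then $p^Ty=0$, so $\sum_ip_i=p^Ts=1$. Also $A(p,q)=\sqrt{1-\gamma}$.

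If $\gamma<\rho$, moving $p$ slightly toward the $k$th vertex of $\Delta$ gives a point of $U_h(q,\rho)$ with $p^Ty>0$. This is a contradiction. Q.E.D.

**Lemma 2.** *(i) Let $s\in\mathbb R^m_+$, suppose that $G=\sum_ip_i^0\psi(s_i)$ is finite, and let $\xi$ have distribution $p^0$. Then*
$$\mathbb E\exp\big(-\psi((1+s_\xi)/2)\big)\le\exp(-G/2).$$

*(ii) Let $\rho,\rho'>0$, and suppose that $p^Ty\le0$ on $U_h(p^0,\rho')$. Then $p^Ty\le0$ on $U_h(q,\rho)$, except with probability at most $\exp(-N(\rho'/2-\rho))$.*

**Proof of Lemma 2.** (i) For $s>0$ and $u=\psi((1+s)/2)=(s-1)/(s+1)$, we have
$$\exp(-u)\le\frac1{1+u}=1-\frac{\psi(s)}2 .$$
Take expectations and use $1-G/2\le\exp(-G/2)$.

(ii) We may assume that $\max_iy_i>0$. Lemma 1(ii), applied at $p^0$, gives $\lambda$ and $s$ with $G\ge\rho'$. By (i) and Markov's inequality, $\sum_iq_i\psi(1-\lambda y_i/2)\ge\rho$ except with the stated probability. Now apply Lemma 1(i) with $\lambda/2$. Q.E.D.

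## 3. Linear Constraints

A linear constraint $(a+Bp)^Tx\le\beta$ depends on $p$ only through $Bp$. The region therefore need not contain $p^0$. It is enough that it contain some $p$ with $Bp=Bp^0$. We prove the following theorem.

**Theorem 1.** *Let $B$ have columns $b_1,\dots,b_m$ whose affine hull has dimension at most $d$, and let*
$$T=N\min\Big\{\sum_iq_i\log\frac{q_i}{p_i}\ \Big|\ p\in\Delta,\ Bp=Bp^0\Big\}.$$
*Then, for all $m$, $N$, and $p^0$,*
$$\mathbb E\exp(T/4)\le5^{d/2}.$$

**Proof of Theorem 1.** Deleting scenarios with $p_i^0=0$ can only increase $T$, so assume that $p^0>0$. Let $V$ be the space of vectors $Y$ with $Y_i=x^T(b_i-Bp^0)$ for some $x$. We may take $d=\dim V$. If $d=0$, then $T=0$, so let $d\ge1$.

Every $Y\in V$ satisfies $\sum_ip_i^0Y_i=0$. Hence $\Omega=\{Y\in V\mid Y_i\ge-1\ \forall i\}$ is a compact convex neighborhood of $0$ in $V$. Define the concave function
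$$L(Y)=\sum_{k=1}^N\log(1+Y_{\xi_k}),$$
and let $\hat Y$ maximize it on $\Omega$.

*Step 1: $T\le L(\hat Y)$.* By the optimality conditions, there are $\mu_i\ge0$, positive only where $\hat Y_i=-1$, such that the vector $p_i=q_i/(1+\hat Y_i)+\mu_i$ is orthogonal to $V$. Then $\sum_ip_i=\sum_ip_i(1+\hat Y_i)=1$, and therefore $Bp=Bp^0$. Where $q_i>0$ we have $\mu_i=0$. So the Burg divergence of $p$ equals $L(\hat Y)/N$.

*Step 2: a scalar inequality.* We claim that
$$h(y)=(1+y)^{2/3}+(1+4y/5)^{-1/6}$$
is concave on $[-1,\infty)$. With $u=1+y$, the inequality $h''\le0$ reads $((1+4u)/5)^{13/6}\ge\frac{14}{25}u^{4/3}$. The weighted arithmetic–geometric mean inequality gives
$$\frac{1+4u}5=\frac5{13}\cdot\frac{13}{25}+\frac8{13}\cdot\frac{13u}{10}\ge\Big(\frac{13}{25}\Big)^{5/13}\Big(\frac{13u}{10}\Big)^{8/13}.$$
The claim follows, because $(13/25)^{5/6}(13/10)^{4/3}\ge(13/25)(13/10)>14/25$.

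By Jensen's inequality, $\mathbb Eh(Y_\xi)\le2$ for $Y\in\Omega$. Two nonnegative numbers with sum at most 2 have product at most 1. Thus, with $\pi(Y)=\mathbb E\exp(2L(Y)/3)$, independence gives
$$\pi(Y)\ \mathbb E\exp\big(-L(4Y/5)/6\big)\le1.\tag{3}$$

*Step 3: comparison of integrals.* All integrals are over $\Omega$, with respect to Lebesgue measure on $V$. Let $J=\int\pi(Y)\,dY$, and put
$$W=\frac1J\int\exp\Big(\frac23L(Y)\Big)dY,\qquad W'=\frac1J\int\pi(Y)^2\exp\Big(-\frac16L(4Y/5)\Big)dY .$$
Then $\mathbb EW=1$, and $\mathbb EW'\le1$ by (3).

The map $Y\mapsto\frac34\hat Y+\frac14\cdot\frac45Y$ sends $\Omega$ into itself and has Jacobian $5^{-d}$. Concavity of $L$, followed by the Cauchy–Schwarz inequality, gives
$$JW\ge5^{-d}\exp\big(L(\hat Y)/2\big)\int\exp\big(L(4Y/5)/6\big)dY\ge5^{-d}\exp\big(L(\hat Y)/2\big)\frac J{W'} .$$
Hence $\exp(T/4)\le5^{d/2}\sqrt{WW'}$. Finally, $\mathbb E\sqrt{WW'}\le1$. Q.E.D.

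If $f_j(\cdot,i)$ is affine, let $B_j$ have its coefficients, including the constant term, as $i$th column. Then $d\le\min(n+1,m-1)$. For constraints of the form $(a+Bp)^Tx\le\beta$ we even have $d\le n$.

**Corollary 1.** *Let the $l$ constraints be affine, let $d$ bound the dimension in Theorem 1 for every $B_j$, and put*
$$\rho=\frac{2d\log5+4\log(l/\alpha)}N .\tag{4}$$
*With probability at least $1-\alpha$, every $x$ that satisfies the robust constraints for $U_b(q,\rho)$ or for $U_h(q,\rho)$ satisfies the true constraints. For either region, solving the RCP attains radius $2\rho+2\log(l/\alpha)/N$ at level $2\alpha$.*

**Proof of Corollary 1.** By Theorem 1 and Markov's inequality, each $B_j$ has $T\le N\rho$ except with probability $\alpha/l$. In that case $U_b(q,\rho)$ contains a $p$ with $B_jp=B_jp^0$. This proves the first claim. For the second, apply Lemma 2(ii) to each constraint at an optimal solution of the benchmark problem, and use $U_b\subset U_h$. Q.E.D.

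The first claim holds for all $x\in\mathbb R^n$ at once. It therefore also applies to integer variables and to objectives chosen after seeing the data.

**Example 1.** Consider one constraint $(a+Bp)^Tx\le\beta$ with $n=10$, $m=1{,}000$, and $\alpha=0.05$. The asymptotic Burg radius based on $\chi^2_{999}$ is about $537/N$. The radius (4) is about $44/N$, and it is valid for every $N$. When $m$ is small, the asymptotic radius is the smaller of the two.

## 4. Failure of the Robust Counterpart for Convex Constraints

One might expect Corollary 1 to extend to convex constraints, at least for the optimal solution. The next theorem shows that it does not. If the RCP is solved to optimality, a radius of order $m/N$ cannot be avoided.

**Theorem 2.** *Let $m\ge19$, $N\ge m-2$, and $0<\rho\le(m-2)/(8N)$. Let $U$ be $U_b(q,\rho)$ or $U_h(q,\rho)$. There is a problem (1) with $n=3$, $l=1$, and a linear objective for which, with probability at least $1-16/(m-2)$, the RCP has optimal solutions and all of them are infeasible.*

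**Proof of Theorem 2.** Let $k=m-2$. Put $p_i^0=1/N$ for $i\le k$, $p^0_{m-1}=1-k/N$, and $p_m^0=0$. Let
$$X=\{x\mid 0\le x_1\le1,\ x_1^2\le x_2\le1,\ -3\le x_3\le1\}.$$

*Construction.* Let $Q$ be the finite set of frequency vectors of samples of size $N$ with $q_m=0$. Put $\theta_i=(N+1)^{-i}$ and $\theta(q)=\sum_iq_i\theta_i$. The counts $Nq_i$ are the digits of $N\theta(q)$ in base $N+1$, so $\theta$ is injective on $Q$. Let $\eta>0$ be the least value of $(\theta(q)-\theta(q'))^2$ over distinct $q,q'\in Q$.

The affine function
$$D_q(x)=x_2-2\theta(q)x_1+\theta(q)^2$$
is nonnegative on $X$. At $x^q=(\theta(q),\theta(q)^2)$ it vanishes, while $D_{q'}(x^q)\ge\eta$ for $q'\ne q$. For $i<m$ and $\delta\in(0,1]$, define
$$g(x,i)=\max\Big\{0,\ \max_{q'\in Q:\,q'_i=0}\Big(1-\frac{D_{q'}(x)}\eta\Big)\Big\}+\delta(x_2-2\theta_ix_1-1).$$
Put $g(x,m)=1$. These functions are convex, do not depend on $x_3$, and take values in $[-3,1]$. We take $c(x)=x_3$ and $f(x,i)=g(x,i)-x_3$. The RCP then minimizes $R_q(x)=\max_{p\in U}p^Tg(x)$, and $x_3$ equals the minimal value.

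*Location of the robust optimum.* Fix $q\in Q$, and let $O=\{i\mid q_i=0\}$. Write $p(O)=\sum_{i\in O}p_i$. The largest value $\varepsilon$ of $p(O)$ on $U$ is $\rho$ for $U_h$ and $1-\exp(-\rho)$ for $U_b$. This follows from the Cauchy–Schwarz and Jensen inequalities, respectively. Their equality cases show that the maximizers are exactly the vectors that equal $(1-\varepsilon)q$ outside $O$.

Choosing the maximizer that puts mass $\varepsilon$ on scenario $m$ gives
$$R_q(x)\ge\varepsilon+(1-\varepsilon)\delta\big(D_q(x)-\theta(q)^2-1\big).$$

At $x^q$, the first term of $g(\cdot,i)$ vanishes for every $i\notin O$, and $g\le1$ on $O$. Hence
$$R_q(x^q)\le\max_{p\in U}\Big\{p(O)+\delta\sum_{i\notin O}p_i\big(x_2^q-2\theta_ix_1^q-1\big)\Big\}=\varepsilon-(1-\varepsilon)\delta\big(\theta(q)^2+1\big)+o(\delta).$$
The equality is Danskin's formula for the derivative of a maximum at $\delta=0$.

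Comparing the two bounds, we see that as $\delta\to0$, all optimal solutions $\hat x$ satisfy $D_q(\hat x)\to0$ and $\hat x_3\to\varepsilon\le\rho$, uniformly.

*Infeasibility.* The true expected cost satisfies
$$\sum_ip_i^0g(\hat x,i)\ge p^0(O)\big(1-D_q(\hat x)/\eta\big)-3\delta .$$
Since $Q$ is finite, one small $\delta$ makes every optimal solution infeasible for all $q$ with $p^0(O)>\rho$.

Let $S$ be the number of unobserved scenarios among the first $k$, so that $p^0(O)\ge S/N$. We have $\mathbb ES=k(1-1/N)^N\ge k/4$. The indicators in $S$ are negatively correlated, so $\operatorname{Var}S\le\mathbb ES$. Chebyshev's inequality gives $\mathbb P(S\le k/8)\le16/k$. Q.E.D.

## 5. One Convex Constraint

In Theorem 2, the exact position of the optimum encodes the whole sample. We now show that the robust optimal *value* can still be trusted, and that a suitable random point with at least this quality is feasible. Throughout this section $l=1$, and we write $f$ for $f_1$.

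### 5.1. The Rule

Let $X_t=\{x\in X\mid c(x)\le t\}$. Let
$$\bar t=\min\{c(x)\mid x\in X,\ f(x,i)\le0\ \forall i\}$$
be the fully robust value, which may be $\infty$. Always $v(q,\rho)\le\bar t$. For $t<\bar t$ with $X_t\neq\emptyset$, define
$$Z_t=\{z=(\lambda,\lambda x)\mid\lambda\ge0,\ x\in X_t,\ \lambda f(x,i)\le1/2\ \forall i\}.$$

The function $\lambda f(x,i)$ is convex in $z$, because it is a perspective. Moreover, $\max_if(x,i)$ is bounded away from zero on $X_t$. So $Z_t$ is compact and convex, contains $0$, and has dimension between $1$ and $n+1$. Put
$$s(z,i)=1-\lambda f(x,i),\qquad G_q(z)=\sum_iq_i\psi(s(z,i)),\qquad M_q(t)=\max_{z\in Z_t}G_q(z).$$
The function $G_q$ is concave and $G_q(0)=0$. For $\rho>0$, Lemma 1 gives
$$M_q(t)\ge\rho\ \Rightarrow\ v(q,\rho)\le t,\qquad\quad v(q,2\rho)\le t\ \Rightarrow\ M_q(t)\ge\rho.\tag{5}$$
For the second implication, halve the multiplier from Lemma 1(ii) and use the concavity of $\psi$.

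Split the sample into two halves of size $N_1=N/2$, with frequencies $q'$ and $q''$. Let
$$r=\frac{16\big((n+1)\log2+\log(5/\alpha)\big)}{N_1}.$$

**Step 1.** Solve the RCP on the first half to obtain $\hat t=v(q',26r)$. If $\hat t=\infty$, give no answer. If $\hat t=\bar t<\infty$, return a fully robust optimal point.

**Step 2.** Otherwise, draw $(\lambda,\lambda\hat x)$ from the density on $Z_{\hat t}$ proportional to $\exp(N_1G_{q''}(z)/4)$, and return $\hat x$.

The density is taken with respect to Lebesgue measure on the linear span of $Z_{\hat t}$. It is log-concave, so under the usual conditioning assumptions it can be sampled approximately in polynomial time (Lovász and Vempala 2007). A sampling error in total variation simply adds to $\alpha$.

**Theorem 3.** *For every problem (1) with $l=1$, this rule attains radius $54r$ at level $\alpha$. More precisely, with probability at least $1-\alpha$, any returned point is feasible and*
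$$c(\hat x)\le v(p^0,54r)\le v(q,326r),$$
*where $c(\hat x)=\infty$ if no answer is given.*

The last inequality compares the rule with the ordinary RCP on the full sample, at a radius of order $(n+\log(1/\alpha))/N$. The constants are large, and we have not tried to optimize them.

### 5.2. Analysis

We first consider a fixed level $t$. Call $z=(\lambda,\lambda x)$ *bad* if $\lambda>0$ and $x$ is infeasible.

**Lemma 3.** *Fix $t<\bar t$ with $X_t\ne\emptyset$, and let $q$ come from a sample of any size $N$. Put $M=M_{p^0}(t)$ and $\hat M=M_q(t)$. Let $\hat z$ be drawn from the density on $Z_t$ proportional to $\exp(NG_q(z)/4)$. Then, for every $r>0$,*

*(i) $\mathbb P(\hat M\ge r+3M)\le2^{n+1}\exp(-Nr/16)$;*

*(ii) $\mathbb P(\hat M\ge r\text{ and }\hat z\text{ is bad})\le2^{n+1}\exp(-Nr/16)$.*

**Proof of Lemma 3.** Write $G=G_{p^0}$ and $\Lambda=NG_q$.

*Step 1: bounds at a fixed point.* Fix $z\in Z_t$, and let $s=s(z,\xi)\ge1/2$ and $w=\psi(s)\in[-1,1]$. Note that $s(z/2,\xi)=(1+s)/2$. Lemma 2(i) and Jensen's inequality give
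$$\mathbb E\exp(-\Lambda(z/2)/8)\le\exp(-NG(z)/16).\tag{6}$$

For upper deviations we use $\exp(w/4)\le1+w/4+w^2/24$, which is valid for $w\le1$. A direct computation gives
$$2\psi((1+s)/2)-w=\frac{w^2}{2-w}\ge\frac{w^2}3 .$$
So $\mathbb Ew^2\le3(2M-G(z))$, and $\mathbb E\exp(w/4)\le1+G(z)/8+M/4$. Since $G(z)\le M$, it follows that
$$\mathbb E\exp(\Lambda(z)/4)\le\exp\big(NG(z)/16+5NM/16\big).\tag{7}$$

If $z$ is bad, then $\mathbb Es\le1$. From $s-1-w=sw^2\ge w^2/2$ we get $\mathbb Ew^2\le-2G(z)$. Thus $G(z)\le0$ and $\mathbb E\exp(w/4)\le1+G(z)/6$. Consequently,
$$\mathbb E\exp(\Lambda(z)/4)\le\exp(NG(z)/16)\quad\text{for bad }z.\tag{8}$$

*Step 2: comparison of integrals.* Let $J=\int_{Z_t}\exp(NG(z)/16)\,dz$, and put
$$W=\frac1J\int_{Z_t}\exp(\Lambda(z)/4)\,dz,\qquad W'=\frac1J\int_{Z_t}\exp\big(NG(z)/8-\Lambda(z/2)/8\big)dz .$$
Define $W_{\rm bad}$ like $W$, but integrating over the bad points only. By (6)–(8),
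$$\mathbb EW'\le1,\qquad\mathbb EW\le\exp(5NM/16),\qquad\mathbb EW_{\rm bad}\le1 .$$

Let $z^*$ maximize $\Lambda$. The map $z\mapsto\frac12z^*+\frac12(z/2)$ sends $Z_t$ into itself, with Jacobian at least $4^{-(n+1)}$. Concavity and the Cauchy–Schwarz inequality give
$$W\ge4^{-(n+1)}\exp(N\hat M/8)\,\frac1J\int_{Z_t}\exp(\Lambda(z/2)/8)\,dz\ge\frac{4^{-(n+1)}\exp(N\hat M/8)}{W'} .\tag{9}$$

*Step 3: conclusion.* By (9),
$$\mathbb E\exp(N\hat M/16)\le2^{n+1}\,\mathbb E\sqrt{WW'}\le2^{n+1}\exp(5NM/32).$$
Since $M\ge0$, Markov's inequality proves (i).

Given the sample, $\hat z$ is bad with probability $W_{\rm bad}/W$. This number is at most its own square root. On the event $\hat M\ge r$, inequality (9) therefore bounds it by
$$2^{n+1}\exp(-Nr/16)\sqrt{W_{\rm bad}W'} .$$
Taking expectations proves (ii). Q.E.D.

**Proof of Theorem 3.** The choice of $r$ gives $2^{n+1}\exp(-N_1r/16)=\alpha/5$ and $\exp(-N_1r)\le\alpha/5$. We exclude five events, each of probability at most $\alpha/5$.

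First, let
$$\mathcal T=\{t<\bar t\mid X_t\ne\emptyset,\ M_{p^0}(t)<4r\}.$$
For $t\in\mathcal T$, (5) and Lemma 3(i) give
$$\mathbb P(\hat t\le t)\le\mathbb P(M_{q'}(t)\ge13r)\le\alpha/5 .$$
The events $\{\hat t\le t\}$ increase with $t$, so $\mathbb P(\hat t\in\mathcal T)\le\alpha/5$.

Now condition on the first half, and suppose that $\hat t<\bar t$ and $\hat t\notin\mathcal T$. Some $z\in Z_{\hat t}$ then has $G_{p^0}(z)\ge4r$. The second excluded event is $G_{q''}(z/2)<r$. By Lemma 2(i), it has probability at most $\exp(-N_1r)$. Outside it, $M_{q''}(\hat t)\ge r$.

The third excluded event is the one in Lemma 3(ii), for the second half at level $\hat t$. Outside these three events, the point returned in Step 2 is feasible. A point returned in Step 1 is always feasible. In both cases $c(\hat x)\le\hat t$.

Fourth, suppose that $v(p^0,54r)<\infty$, and fix a point attaining this value. By Lemma 2(ii), it satisfies the robust constraint for $U_h(q',26r)$ except with probability $\exp(-N_1r)$. Then $\hat t\le v(p^0,54r)$.

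Fifth, let $t<v(p^0,54r)$ with $X_t\neq\emptyset$. By (5), $M_{p^0}(t)<54r$. Applying (5) and Lemma 3(i) to the full sample gives
$$\mathbb P(v(q,326r)\le t)\le\mathbb P(M_q(t)\ge163r)\le\alpha/5 .$$
Letting $t$ increase to $v(p^0,54r)$ completes the proof. Q.E.D.

Expected cost minimization, which includes the expected utility and newsvendor models with convex costs, is a special case.

**Corollary 2.** *Let $g(\cdot,i)$ be continuous and convex on $X$, and let $x^*$ minimize $\bar g(x)=\sum_ip_i^0g(x,i)$. Put $\sigma^2=\operatorname{Var}g(x^*,\xi)$ and $b=\max_ig(x^*,i)-\bar g(x^*)$. Let $\rho=54r$, with $n$ replaced by $n+1$. There is a rule that, with probability at least $1-\alpha$, returns a point $\hat x$ and a number $\hat\tau$ such that*
$$\bar g(\hat x)\le\hat\tau\le\bar g(x^*)+2\sigma\sqrt{2\rho}+2b\rho .$$

**Proof of Corollary 2.** Apply Theorem 3 to the problem of minimizing $\tau$ subject to $\bar g(x)\le\tau$, with $\tau$ between the extreme values of $g$. Let $y_i=g(x^*,i)-\bar g(x^*)$. For $p\in U_h(p^0,\rho)$, put $u_i=\sqrt{p_i}-\sqrt{p_i^0}$, so that $\sum_iu_i^2\le2\rho$. Then
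$$p^Ty=2\sum_i\sqrt{p_i^0}\,u_iy_i+\sum_iu_i^2y_i\le2\sigma\sqrt{2\rho}+2b\rho .$$
This bounds the benchmark value. Q.E.D.

The bound involves the cost only at $x^*$. The behavior of $g$ elsewhere plays no role.

## 6. Many Convex Constraints

For several constraints we change the uncertainty region instead. Split the sample into $K$ blocks of size $N_0=N/K$, with frequencies $q^1,\dots,q^K$. Let $F_a$ be the set of points of $X$ that satisfy all $l$ robust constraints for $U_h(q^a,\rho)$. The sets $F_a$ are independent, compact, and convex.

Call a point of a set *best* if it minimizes $c(x)$ and, among the minimizers, the Euclidean norm. A nonempty compact convex set has exactly one best point. The rules below give no answer if their set of candidates is empty.

**Theorem 4.** *Consider any problem (1).*

*(i) Let $K=2n$ and $\rho=(18n+8\log(1/\alpha))/N$, and return the best point of $F_1\cap\dots\cap F_K$. Whatever $l$ is, an infeasible point is returned with probability at most $\alpha$. The rule attains radius $2\rho+4n\log(2nl/\alpha)/N$ at level $2\alpha$.*

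*(ii) Let $K$ be the least multiple of 4 with $K\ge\max(4n,\log_2(2/\alpha))$, and let $\rho=20/N_0$. Return a best point among those that lie in at least $3K/4$ of the sets $F_a$. This rule attains radius $K(40+2\log(256l))/N$ at level $\alpha$.*

Rule (i) is a single convex program. It is the RCP whose uncertainty region is the union of $2n$ Hellinger balls. Rule (ii) has the optimal order for every fixed $l$, but it requires a search over subsets of blocks.

**Proof of Theorem 4.** Fix an infeasible $x\in X$ and a constraint $j$ that it violates. Theorem 1, applied to the single row $f_j(x)^T$, gives
$$\mathbb P(x\in F_a)\le\delta:=\sqrt5\exp(-N_0\rho/4).\tag{10}$$

For a set $I$ of blocks, let $x_I$ be the best point of $X\cap\bigcap_{a\in I}F_a$, if it exists. We claim that under either rule, the returned point $\hat x$ equals $x_I$ for some $I$ with $|I|\le n$.

Indeed, $\hat x$ is the best point of the intersection of the sets $F_a$ that contain it. The points of $X$ that are strictly better than $\hat x$ form a convex set, which misses this intersection. By Helly's theorem, it already misses the intersection of at most $n$ of these sets. This proves the claim. Note that $x_I$ is independent of the blocks outside $I$.

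(i) Since $\hat x$ lies in all $F_a$, we may take $|I|=n$. Here $N_0\rho=9+4\log(1/\alpha)/n$, so $\delta\le\alpha^{1/n}/4$. By (10), an infeasible point is returned with probability at most
$$\binom{2n}n\delta^n\le\alpha .$$

Next, let $x^\circ$ attain the benchmark value at the stated radius. By Lemma 2(ii), each of the $2nl$ pairs of a block and a constraint excludes $x^\circ$ with probability at most $\alpha/(2nl)$. If none does, then $c(\hat x)\le c(x^\circ)$.

(ii) Here $\delta\le1/64$. The point $\hat x=x_I$ lies in at least $3K/4-n\ge K/2$ sets $F_a$ with $a\notin I$. There are at most $2^K$ choices for $I$, and at most $2^K$ for these sets. So an infeasible point is returned with probability at most
$$4^K\,64^{-K/2}=2^{-K}\le\alpha/2 .$$

By Lemma 2(ii), each block excludes the benchmark solution $x^\circ$ with probability at most $1/256$. Hence $K/4$ or more blocks exclude it with probability at most $2^K256^{-K/4}=2^{-K}$. Otherwise $x^\circ$ is a candidate, and $c(\hat x)\le c(x^\circ)$. Q.E.D.

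## 7. Lower Bounds

We first justify the benchmark. For one constraint, the Hellinger RCP with a radius of order $\log(1/\alpha)/N$ cannot be beaten on any instance.

**Proposition 1.** *Let $l=1$, and consider a rule that returns an infeasible point with probability at most $\alpha$, whatever the true probabilities are. Let $0<\rho<1$ satisfy $(1-\rho)^N\ge9\alpha$. Then, for every $p^0$ and every $t<v(p^0,\rho)$, the rule fails to return a point of $X_t$ with probability at least $4\alpha$.*

**Proof of Proposition 1.** We may assume that $X_t\ne\emptyset$. By the minimax theorem, some $p\in U_h(p^0,\rho)$ satisfies $p^Tf(x)>0$ on all of $X_t$. The event $E$ that a point of $X_t$ is returned thus has probability at most $\alpha$ under $p$.

The affinity of the two sampling distributions is $A(p,p^0)^N\ge3\sqrt\alpha$. By the Cauchy–Schwarz inequality on $E$ and on its complement, it is at most $\sqrt\alpha+\sqrt{1-\mathbb P_{p^0}(E)}$. Q.E.D.

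The next theorem shows that each of the terms $n$, $\log l$, and $\log(1/\alpha)$ is necessary in the worst case.

**Theorem 5.** *Let $\alpha\le1/8$. In each of the following cases there is a problem with affine constraints for which no rule attains radius $\rho$ at level $\alpha$:*

*(i) $n$ variables, one constraint, $N\ge n$, and $\rho=n/(40N)$;*

*(ii) one variable, $l\ge256$ constraints, $N\ge l\log l$, and $\rho=(\log l)/(32N)$;*

*(iii) one variable, one constraint, $N\ge\log(1/\alpha)$, and $\rho=\log(1/(2\alpha))/(16N)$.*

**Proof of Theorem 5.** (i) Let $X=[-1,1]^n$ and $c=0$. There is a scenario $(k,u)$ for each $k\le n$ and $u=\pm1$, with $f(x,(k,u))=1/2-ux_k$. One further scenario has $f=0$.

For $\omega\in\{-1,1\}^n$, give probability $1/(8N)$ to each scenario $(k,\omega_k)$, and the rest to the further scenario. Lemma 1(i) with $\lambda=1/2$ shows that $x=\omega$ satisfies the robust constraint at radius $n/(40N)$. A rule attaining this radius must therefore return a feasible point with probability at least $7/8$. Feasibility means $\omega^Tx/n\ge1/2$.

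Let $\omega$ be uniformly random, and set $\hat x=0$ if there is no answer. The index $k$ occurs in the sample with probability at most $1/8$. Given a sample in which it does not occur, $\omega_k$ is uniform and independent of $\hat x$. Hence $\mathbb E\,\omega^T\hat x/n\le1/8$. Markov's inequality for $1+\omega^T\hat x/n\ge0$ bounds the probability of feasibility by $3/4$, a contradiction.

(ii) and (iii). Let $X=[0,1]$, $c(x)=-x$, and
$$f_j(x,i)=x\big(1_{\{i=l+1\}}-1_{\{i=j\}}\big).$$
Give probability $\kappa/N$ to each of the scenarios $1,\dots,l$, probability $\kappa/(4N)$ to scenario $l+1$, and the rest to scenario $l+2$. We take $\kappa=(\log l)/4$ in case (ii). In case (iii) we take $l=1$ and $\kappa=\log(1/(2\alpha))/2$.

Lemma 1(i) with $\lambda=1/3$ shows that $x=1$ satisfies all robust constraints at radius $\kappa/(8N)=\rho$. So the event $E$ that the rule returns $x=1$ must have probability at least $1-\alpha$.

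Let $O_j$ be the event that scenario $j$ is not observed. Since $\kappa/N\le1/2$, we have $\mathbb P(O_j)\ge\exp(-2\kappa)$. Given $O_j$, the sample is an independent sample from a distribution under which $x=1$ is infeasible. Hence $\mathbb P(E\mid O_j)\le\alpha$.

In case (iii), this gives $1-\mathbb P(E)\ge2\alpha(1-\alpha)>\alpha$, a contradiction.

In case (ii), let $S=\sum_j1_{O_j}$. Then $\mathbb ES\ge\sqrt l$, $\operatorname{Var}S\le\mathbb ES$, and $\mathbb E[S1_E]\le\alpha\,\mathbb ES$. Therefore
$$\mathbb P(E)\le\mathbb P(S<\mathbb ES/2)+2\alpha\le4/\sqrt l+2\alpha\le1/2,$$
again a contradiction. Q.E.D.

Adding unused variables and trivial constraints does not affect these examples. Hence, for $\alpha\le1/8$ and large $N$, the smallest radius that can be attained for all problems of a given size has order $(n+\log(l/\alpha))/N$ in two settings. These are any number of affine constraints, and any fixed number of convex constraints.

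## 8. Concluding Remarks

We have shown that in convex optimization with uncertain probabilities, the price of a finite-sample feasibility guarantee does not depend on the number of scenarios. For affine constraints, it suffices to change the radius in the existing robust counterpart. For convex constraints, the robust optimum itself can be infeasible unless the radius is of order $m/N$. The solution must then be drawn at random, or the region must be built from blocks.

Some questions remain open. First, for a growing number of convex constraints our bounds do not match. The lower bound has order $n+\log l$, and the upper bound has order $n\log(2l)$, for fixed $\alpha$. The rule that needs only one convex program has $\log(2nl)$ in place of $\log(2l)$.

Second, the constants are not sharp. For large $d$, the radius (4) is about six times the asymptotic empirical likelihood radius, and the constants in Theorem 3 are much larger. An exact worst-case distribution for $T$, like the one Campi and Garatti (2008) found for chance constraints, would be of practical value.

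Finally, we assumed independent observations and finitely many scenarios. Because $m$ appears in none of the positive bounds, an extension to general distributions seems likely. Dependent observations will need further ideas.
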